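# Complex Sampling and Multi-Resolution Hashing for Pairwise Summations under Softmax Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic data structures for pairwise summation estimation (PSE) are motivated by softmax layers whose weight vectors change during training. They replace one point at a time, but a gradient step moves all $n$ points. We ask how many points must be moved per step to stay close to the exact training run. We show that $O(\epsilon^{-2}\log^3(nT/\delta))$ points per step, in expectation, keep every logit within $\epsilon$ of its exact value for $T$ steps, with probability $1-\delta$. This holds in any dimension, for weights of any norm, and for any fixed training sequence. The points are sampled from the softmax and moved with random *complex* coefficients. In contrast, real unbiased rules with bounded total coefficient must move $\Omega(\sqrt T)$ points per step, even in dimension 3. With multi-resolution hashing we obtain Phase-Hash, a PSE data structure that supports full softmax gradient steps and adaptive queries. Its time per operation is sublinear in $n$ whenever the weights have norm $O(\log n)$.

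## 1 Introduction

Given points $X=(x_1,\dots,x_n)$ in $\mathbb R^d$, pairwise summation estimation asks for the average of a kernel between the points and a query $q$. We study the exponential kernel,
$$\mathrm{PSE}_X(q)=\frac1n\sum_{i=1}^n e^{\langle x_i,q\rangle}.$$
Up to the factor $n$, this is the normalizer of a softmax layer with weight vectors $x_i$ and input $q$. Hashing-based estimators approximate it in sublinear time [CS17, CS19]. Since weights change during training, Qin, Reddy, Song, Xu and Zhuo [QRS+22] designed Adam-Hash, which also supports adaptive queries and changes to single points.

### 1.1 The Need for Updates that Move Every Point

On input $q$ with label $y$, a gradient step for the cross-entropy loss is
$$x_i\leftarrow x_i-\eta\,(p_i-\mathbf 1_{i=y})\,q\quad\text{for all }i\in[n],\qquad p_i=\frac{e^{\langle x_i,q\rangle}}{\sum_j e^{\langle x_j,q\rangle}}.\tag{1}$$
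Every $p_i$ is positive, so replaying one step in Adam-Hash takes $n$ updates. This raises the following question.

> *Can a PSE data structure follow the weights defined by (1) over a long training run while moving only a few points per step?*

The usual remedy replaces $p$ by the empirical distribution of $m$ samples from it. The exact step is nonexpansive, so the mean squared error after $T$ steps is at most $T/m$. This gives no saving once $T\ge n$, which is the time needed just to see every class. We will show that some polynomial dependence on $T$ is unavoidable for this remedy.

### 1.2 Our Proposal: Phase-Hash

**Definition 1.1 (PSE under softmax training).** The following operations act on an *exact* data set $X$, which need not be stored. Throughout, $\|q\|\le1$ and $\eta\in[0,1]$.

- Initialize$(X)$ sets the points.
- Step$(q,y,\eta)$ applies (1) to all points.
- Update$(i,z)$ sets $x_i\leftarrow z$.
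- Query$(q)$ must return a value in $(1\pm\epsilon)\,\mathrm{PSE}_X(q)$.

There are at most $T$ operations. The sequence of steps and updates is arbitrary but fixed in advance, as when an output layer is trained on given features, and it is revealed online. Queries may be interleaved adaptively, depending on earlier answers.

**Technical contributions.**

1. Moving $O(\epsilon^{-2}\log^3(nT/\delta))$ sampled points per step, with complex coefficients, keeps all $nT$ logits within $\epsilon$ of the exact run (Theorem 5.1). This is the main result. It needs no strong convexity, norm bound, dimension bound or decay of the step size.
2. There is a run of $n^2$ steps in dimension 3 on which every real unbiased rule with bounded total coefficient must move $\Omega(n)$ points per step (Theorem 6.2). The complex rule moves $O(\log^3 n)$.
3. Phase-Hash performs Step in time $\widetilde O(d^2\epsilon^{-2}\tau^{-1/4})$, where $\tau$ is the usual density threshold (Theorem 8.1). For weights of norm at most $C\ln n$ with $C\ge1$, it takes time $\widetilde O(d^2\epsilon^{-2}n^{1-1/(2C)})$ with no density assumption.

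**Roadmap.** Sections 2 to 4 cover related work, the proof idea and tools. Section 5 proves the main theorem and Section 6 the lower bound. Section 7 builds the sampler, Section 8 assembles Phase-Hash, and Section 9 concludes.

## 2 Related Work

**Pairwise summation estimation.** Hashing-based estimators and their multi-resolution version are due to Charikar and Siminelakis [CS17, CS19]. For the Gaussian kernel, [CKNS20] obtain query exponent $1/4$, and $0.173$ with data-dependent hashing. The dynamic structures of [QRS+22, LSX+22] change one point per operation, the latter with exponent $1/4$. Section 7 follows the level analysis of [CKNS20] and does not improve its exponent. It hides the hash functions by sampling exactly, an idea from fair and robust near neighbor search [AHM+22, AHKO26].

**Training large output layers.** Sampled softmax [BS08, BR18] and hashing-based methods [SS17, MLE17] estimate the normalizer or the gradient at the current weights. Their guarantees do not bound the distance to the exact iterates. Vincent, de Brébisson and Bouthillier [VBB15] reproduce the exact iterates in time $O(d^2)$ per step, for a family of losses that excludes the softmax. We know of no earlier method that follows a polynomially long softmax run while moving $n^{o(1)}$ points per step.

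**Noise over long runs.** Unbiased noise is known to cause a systematic drift in gradient descent [BGVV20]. Uniform-in-time approximations such as [LW22] rely on strong convexity. We use nonexpansiveness as in [HRS16], and we measure errors through the remaining exact flow as in [TT90].

**Complex noise.** Imaginary noise has been used to remove bias in measurement error models [Ste89] and to represent Poisson fluctuations [GC77]. The process in Section 5.2 is a jump analogue of a conformal martingale [GS72]. Our contribution is a bound on individual sample paths, over a long horizon, for a sparse process of this kind.

## 3 Technique Overview

We multiply each sample by a complex number $\zeta$ with $\mathbb E\zeta=1$ and $\mathbb E\zeta^k=0$ for all $k\ge2$. When a holomorphic function is expanded around the current state, only its linear term survives in expectation. This removes the drift.

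To control fluctuations, fix one future logit. Let $f_s(X)$ be its error if the state at time $s$ is $X$ and all later steps are exact. Along the sampled run, suitably stopped, $f_s$ and $\nabla f_s$ are unbiased in each step. We show that the variance added to $f_s$ in one step is $O(1/m)$ times the expected increase of $\|\nabla f_s\|^2$. The reason is that the covariance of a softmax sample equals the Hessian of the loss. Since $\|\nabla f_s\|\le1$, the variances sum to $O(1/m)$ for every $T$. The potential
$$e^{\lambda\operatorname{Re}f_s}\,\bigl(2-\|\nabla f_s\|^2\bigr)$$
turns this into an exponential tail bound.

The softmax has complex poles, so the argument is valid only while all future logits have small imaginary parts. The exact logits are real, so the error bounds themselves imply this condition. We prove them together, up to the first time that one fails.

## 4 Preliminary

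**Notation.** We write $[n]=\{1,\dots,n\}$, $\mathrm i=\sqrt{-1}$, and $e_j$ for a standard basis vector. The form $\langle u,v\rangle=\sum_ku_kv_k$ is bilinear, and $\|u\|^2=\sum_k|u_k|^2$. For holomorphic $f$, $\nabla f$ is the vector of complex partial derivatives. The softmax is $p(z)_j=e^{z_j}/\sum_ke^{z_k}$. For a distribution $\pi$, let $\mathrm{Var}_\pi(u)=\sum_j\pi_j|u_j-\langle\pi,u\rangle|^2$. Running times are in the real RAM model, and $\widetilde O$ hides factors $\tau^{-o(1)}\,\mathrm{polylog}(ndT/\delta)$.

**Fact 4.1 ([Pin94, Theorem 3.5]).** Let $S_0=0,S_1,\dots,S_k$ be a martingale in a Hilbert space with increments of norm at most $a$. Then $\Pr[\max_j\|S_j\|\ge u]\le2e^{-u^2/(2ka^2)}$.

**Fact 4.2 (Poisson processes).** Let $N_s$ be a Poisson process of rate $m$ on $[0,1]$ with i.i.d. marks.

(a) For $\gamma\in(0,1]$, $\Pr[\sup_s|N_s-ms|\ge\gamma m]\le2e^{-\gamma^2m/3}$.

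(b) Let $J_s(\text{mark})$ be bounded, predictable and vector valued, and let $\mathbb E'$ average over the mark. The sum of $J$ over the arrivals up to time $s$, minus $\int_0^sm\,\mathbb E'J_u\,du$, is a martingale. Its second moment is $\mathbb E\int_0^sm\,\mathbb E'\|J_u\|^2du$ [IW89, Section II.3].

**Fact 4.3 ([AI06]; see [CKNS20, Lemma 16]).** For every radius $\varrho>0$ and every large $t$, there are a hash family on $\mathbb R^d$ with evaluation time $d\,t^{O(t)}$ and numbers $p_1=e^{-\Theta(\sqrt t)}$ and $\gamma=O(\log t/\sqrt t)$ with the following properties. Points at distance at most $\varrho$ collide with probability at least $p_1$. For $c\ge1$, points at distance at least $c\varrho$ collide with probability at most $p_1^{1/(c^{-2}+\gamma)}$.

## 5 Following the Exact Run with Complex Samples

We prove the result for general log-sum-exp losses. A *schedule* consists of a start $X_0\in\mathbb R^D$ and, for each $t\in[T]$:

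- a real $n\times D$ matrix $A_t$ whose rows have norm at most 1;
- a step size $\eta_t\in[0,1]$;
- a real affine map $M_t$ whose linear part has operator norm at most 1.

The *exact run* is $X_t=\phi_t(X_{t-1})$, where
$$\phi_t(X)=M_t\bigl(X-\eta_tA_t^\top p(A_tX)\bigr).$$
For Definition 1.1, stack the points into $X\in\mathbb R^{nd}$. For Step, the rows of $A_t$ are $e_j\otimes q$ and $M_t$ adds $\eta\,e_y\otimes q$. For Update, $A_t=0$ and $M_t$ overwrites one point.

The *sampled run* lives in $\mathbb C^D$. It starts at $\tilde X_0=X_0$ and sets
$$\tilde X_t=M_t\bigl(\tilde X_{t-1}-\eta_tA_t^\top\hat p\bigr),$$
where $\hat p$ is the output of Algorithm 1 on $z=A_t\tilde X_{t-1}$.

> **Algorithm 1.** ComplexSoftmax$(z\in\mathbb C^n,\ m)$
>
> 1. Draw $N\sim\mathrm{Poisson}(m)$.
> 2. Draw $j_1,\dots,j_N$ independently from $p(\operatorname{Re}z)$.
> 3. Draw independent angles $\vartheta_1,\dots,\vartheta_N$ with density $(1+\frac12\cos\vartheta)/2\pi$.
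> 4. Set $\zeta_k=4e^{\mathrm i\vartheta_k}$ and $\omega_k=\zeta_k\,e^{\mathrm i\operatorname{Im}z_{j_k}}$.
> 5. Return $\hat p=\sum_k\omega_ke_{j_k}\big/\sum_k\omega_k$, or $0$ if the denominator vanishes.

Direct integration gives
$$\mathbb E\zeta=1,\qquad\mathbb E\zeta^k=0\quad(k\ge2).\tag{2}$$

A *probe* is a pair $(t,v)$ with $0\le t\le T$, $v\in\mathbb R^D$ and $\|v\|\le1$.

**Theorem 5.1 (Main result).** There is an absolute constant $C$ with the following property. Fix a schedule, $\epsilon\in(0,1/60]$ and $\delta\in(0,1)$. Fix a finite set $\mathcal P$ of probes that contains $(t-1,a)$ for every row $a$ of every $A_t$. Let $L=\ln(16|\mathcal P|/\delta)$ and $m\ge C\epsilon^{-2}L^3$. Then, with probability at least $1-\delta$,
$$|\langle v,\tilde X_t-X_t\rangle|\le\epsilon\qquad\text{for all }(t,v)\in\mathcal P.$$

For a softmax layer the required probes are the logits, and each step moves at most $N+1$ points. The proof is completed in Section 5.3. It uses the parameters
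$$\lambda=2L/\epsilon,\qquad r=1/(8\lambda),\qquad C_0=9\cdot48^2.$$
Then $8r<1/60$, and for large enough $C$,
$$m\ge\max\{6/r,\ 800L/r^2,\ 8C_0\lambda^2\}.\tag{3}$$

### 5.1 The Exact Step on a Complex Strip

Let $\Omega_t=\{X\in\mathbb C^D:\|\operatorname{Im}A_tX\|_\infty<1/30\}$, an open convex set. In this subsection and the next, we fix one step and drop the index $t$. We also fix $X\in\Omega$ and write
$$z=AX,\qquad\pi=p(\operatorname{Re}z),\qquad\nu_j=e^{\mathrm i\operatorname{Im}z_j}.$$
The map $X\mapsto X-\eta A^\top p(AX)$ has the symmetric Jacobian $J=I-\eta A^\top HA$, where $H=\mathrm{diag}(p)-pp^\top$ and $p=p(z)$.

**Lemma 5.2 (Contraction).** For every $g\in\mathbb C^D$,
$$\|Jg\|^2\le\|g\|^2-\tfrac\eta2\mathrm{Var}_\pi(Ag).$$
In particular, $\phi$ is holomorphic and 1-Lipschitz on $\Omega$.

*Proof.* We have $p_j=\pi_j\nu_j/\langle\pi,\nu\rangle$ and $|\langle\pi,\nu\rangle|\ge\cos(1/30)>0.99$. Also $|\nu_j-\langle\pi,\nu\rangle|\le1/15$. Hence $|p_j-\pi_j|\le\rho\pi_j$ with $\rho=0.07$.

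Let $h=Ag-\langle\pi,Ag\rangle\mathbf 1$ and $V=\sum_j\pi_j|h_j|^2=\mathrm{Var}_\pi(Ag)$. Since $A$ is real, $H\mathbf 1=0$ and $\mathbf 1^\top H=0$,
$$\|Jg\|^2=\|g\|^2-2\eta\operatorname{Re}\langle\bar h,Hh\rangle+\eta^2\|A^\top Hh\|^2.$$
Since $\langle\pi,h\rangle=0$, both $|\langle p,h\rangle|$ and $|\langle p,\bar h\rangle|$ are at most $\rho\sqrt V$. Therefore
$$\operatorname{Re}\langle\bar h,Hh\rangle\ge(1-\rho-\rho^2)V,\qquad\|A^\top Hh\|\le\sum_j|p_j|\,|h_j-\langle p,h\rangle|\le(1+\rho)^2\sqrt V.$$
The claim follows from $\eta\le1$ and $2(1-\rho-\rho^2)-(1+\rho)^4>1/2$. ∎

### 5.2 One Sampled Step

Let the samples of Algorithm 1 arrive as a Poisson process $N_s$ of rate $m$ on $[0,1]$. Define vectors in $\mathbb C^n$ by
$$b_0=(\pi_j\nu_j)_{j\in[n]},\qquad b_s=(1-s)b_0+\frac1m\sum_{k\le N_s}\zeta_k\nu_{j_k}e_{j_k}.$$
Let $\Sigma(b)=\sum_jb_j$ and
$$\psi(b)=X-\eta A^\top b/\Sigma(b).$$
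Before $M$ is applied, the exact step gives $\psi(b_0)$ and the sampled step gives $\psi(b_1)$.

We use the seminorm $\|b\|_*=(\|A^\top b\|^2+|\Sigma(b)|^2)^{1/2}$. Both $\|e_j\|_*$ and $\|b_0\|_*$ are at most $\sqrt2$. Let $U=\{b:\|b-b_0\|_*<3r\}$. For $b\in U$ we have
$$|\Sigma(b)|>0.84,\qquad\|A^\top b/\Sigma(b)\|\le2,\qquad\|\psi(b)-\psi(b_0)\|\le\frac{3r}{0.84}+\frac{3r}{0.84\cdot0.99}<8r.\tag{4}$$

Let $\mathcal G$ be the event that $\|b_s-b_0\|_*<r$ for all $s\in[0,1]$. Let $\sigma$ be the first time this inequality fails, with $\sigma=1$ on $\mathcal G$. Each jump has seminorm at most $6/m\le r$, so $b_s\in U$ for all $s\le\sigma$.

**Lemma 5.3 (A step stays local).** $\Pr[\mathcal G^c]\le4e^{-L}$.

*Proof.* Write
$$b_s-b_0=\frac1m\sum_{k\le N_s}(\zeta_k\nu_{j_k}e_{j_k}-b_0)+\Bigl(\frac{N_s}m-s\Bigr)b_0.$$
By Fact 4.2(a), except with probability $2e^{-r^2m/27}$, we have $|N_s/m-s|<r/3$ for all $s$, and then $N_1\le2m$. The summands are independent, have mean zero and have seminorm at most $5\sqrt2$. By Fact 4.1, except with probability $2e^{-r^2m/800}$, all partial sums of at most $2m$ terms have seminorm below $rm/2$. Now use $r/2+\sqrt2\,r/3<r$ and (3). ∎

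Write $b^+=b+\zeta\nu_je_j/m$ for the result of one more sample, and let $\mathbb E'$ average over its mark $(j,\zeta)$.

**Lemma 5.4 (No drift).** Let $F$ be a bounded holomorphic vector-valued function on $U$. Then $F(b_{s\wedge\sigma})$ is a martingale, and
$$\mathbb E\|F(b_\sigma)-F(b_0)\|^2=\mathbb E\int_0^\sigma m\,\mathbb E'\|F(b_s^+)-F(b_s)\|^2\,ds.\tag{5}$$

*Proof.* Suppose $\|b-b_0\|_*\le r$. The power series of $\zeta\mapsto F(b+\zeta\nu_je_j/m)$ converges uniformly on $|\zeta|\le4$. By (2),
$$m\,\mathbb E'[F(b^+)-F(b)]=\sum_j\pi_j\nu_j\,\partial_jF(b).$$
Between arrivals, $b_s$ moves with velocity $-b_0$, so the derivative of $F(b_s)$ is the negative of this quantity. Thus $F(b_{s\wedge\sigma})-F(b_0)$ is the compensated sum of its jumps, and Fact 4.2(b) applies. ∎

For the next two lemmas, let $f$ be holomorphic with $\|\nabla f\|\le1$ on the open ball of radius $8r$ around $\psi(b_0)$. Define
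$$F=f\circ\psi,\qquad Y=(\nabla f)\circ\psi,\qquad g=Y(b_0),$$
$$V=\mathrm{Var}_\pi(Ag),\qquad\Gamma=\mathbb E\|Y(b_\sigma)-g\|^2.$$
By (4), $F$ and $Y$ are bounded and holomorphic on $U$.

**Lemma 5.5 (Variance of one step).** $\mathbb E|F(b_\sigma)-F(b_0)|^2\le C_0\eta^2(V+\Gamma)/m$.

*Proof.* We first bound a jump by a derivative. Let $\chi(\zeta)=\sum_kc_k\zeta^k$ be holomorphic on a neighborhood of $|\zeta|\le4$. Under the uniform measure on $|\zeta|=4$, the mean of $|\chi-\chi(0)|^2$ is $\sum_{k\ge1}16^k|c_k|^2$. This is at most 16 times the mean of $|\chi'|^2$. The law of $\zeta$ has density between $1/2$ and $3/2$ with respect to the uniform measure. Hence, for $\|b-b_0\|_*\le r$,
$$\mathbb E'|F(b^+)-F(b)|^2\le\frac{48}{m^2}\,\mathbb E'|\partial_jF(b^+)|^2.\tag{6}$$

Next we bound the derivative. Let $h=Ag-\langle\pi,Ag\rangle\mathbf 1$ and $\ell(b)=\langle h,b\rangle$. The function $\ell$ is a linear combination of $\langle g,A^\top b\rangle$ and $\Sigma(b)$, so it is bounded on $U$. Writing $a_j$ for row $j$ of $A$,
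$$\partial_jF(b)=-\frac{\eta}{\Sigma(b)}\Bigl(h_j-\frac{\ell(b)}{\Sigma(b)}+\Bigl\langle Y(b)-g,\ a_j-\frac{A^\top b}{\Sigma(b)}\Bigr\rangle\Bigr).$$
By (4), $|\partial_jF|\le4\eta(|h_j|+|\ell|+\|Y-g\|)$. With $Z=(\ell,Y-g)$, this gives
$$|\partial_jF(b)|^2\le48\eta^2\bigl(|h_j|^2+\|Z(b)\|^2\bigr).\tag{7}$$

Combining (5), (6) and (7), and using $\mathbb E'|h_j|^2=V$,
$$\mathbb E|F(b_\sigma)-F(b_0)|^2\le\frac{48^2\eta^2}m\,\mathbb E\int_0^\sigma\Bigl(V+2\|Z(b_s)\|^2+2\,\mathbb E'\|Z(b_s^+)-Z(b_s)\|^2\Bigr)ds.$$
Let $Q=\mathbb E\|Z(b_\sigma)\|^2$. By Lemma 5.4, $Z(b_{s\wedge\sigma})$ is a martingale, so the middle term contributes at most $2Q$. By (5) applied to $Z$, the last term contributes at most $2Q/m\le2Q$.

Finally, (5) applied to $\ell$ gives $\mathbb E|\ell(b_\sigma)|^2\le|\ell(b_0)|^2+16V/m\le2V$. So $Q\le2V+\Gamma$, and the expected integral is at most $9V+4\Gamma$. ∎

**Lemma 5.6 (Potential inequality).**
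$$\mathbb E\Bigl[\mathbf 1_{\mathcal G}\,e^{\lambda\operatorname{Re}F(b_1)}\bigl(2-\|Y(b_1)\|^2\bigr)\Bigr]\le e^{\lambda\operatorname{Re}F(b_0)}\bigl(2-\|Jg\|^2\bigr).$$

*Proof.* Let $\xi=\operatorname{Re}(F(b_\sigma)-F(b_0))$ and $Y_\sigma=Y(b_\sigma)$. By Lemma 5.4, $\mathbb E\xi=0$ and $\mathbb EY_\sigma=g$. Hence $\mathbb E\|Y_\sigma\|^2=\|g\|^2+\Gamma$.

By (4), $|\lambda\xi|\le8r\lambda=1$, so $e^{\lambda\xi}\le1+\lambda\xi+\lambda^2\xi^2$. Also $\bigl|\|g\|^2-\|Y_\sigma\|^2\bigr|\le2\|Y_\sigma-g\|$. Therefore
$$\begin{aligned}
\mathbb E\bigl[e^{\lambda\xi}(2-\|Y_\sigma\|^2)\bigr]
&\le2-\|g\|^2-\Gamma+\lambda\,\mathbb E\bigl[\xi(\|g\|^2-\|Y_\sigma\|^2)\bigr]+2\lambda^2\mathbb E\xi^2\\
&\le2-\|g\|^2-\Gamma/2+4\lambda^2\mathbb E\xi^2\\
&\le2-\|g\|^2+\eta V/2\\
&\le2-\|Jg\|^2.
\end{aligned}$$
The second line uses Cauchy–Schwarz and $2\lambda\sqrt{\Gamma\,\mathbb E\xi^2}\le\Gamma/2+2\lambda^2\mathbb E\xi^2$. The third uses Lemma 5.5 and (3), which give $4\lambda^2\mathbb E\xi^2\le\eta(V+\Gamma)/2$. The fourth is Lemma 5.2. The quantity inside the expectation is nonnegative and $\sigma=1$ on $\mathcal G$, so the lemma follows. ∎

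### 5.3 From One Step to All Steps

For $s\le t$, let $\Phi_{s,t}=\phi_t\circ\dots\circ\phi_{s+1}$, with $\Phi_{s,s}$ the identity. Call $X\in\mathbb C^D$ *safe at time $s$* if
$$|\langle v,\Phi_{s,t}(X)-X_t\rangle|\le\epsilon\qquad\text{for all }(t,v)\in\mathcal P\text{ with }t\ge s.$$
These conditions are read in order of increasing $t$. Since $X_t$ is real, those at time $t<T$ give $\|\operatorname{Im}A_{t+1}\Phi_{s,t}(X)\|_\infty\le1/60$, so the next iterate is defined. The start $X_0$ is safe at time 0. If $X$ is safe at time $s-1$, then $\phi_s(X)$ is safe at time $s$.

**Lemma 5.7 (Around a safe state).** If $X$ is safe at time $s$, then every $\Phi_{s,t}$ is holomorphic and 1-Lipschitz on the open ball of radius $1/60$ around $X$.

*Proof.* Use induction on $t$. If the claim holds for $t$, the image of the ball lies at distance less than $1/60$ from $\Phi_{s,t}(X)$. It therefore lies in $\Omega_{t+1}$, where Lemma 5.2 applies. ∎

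*Proof of Theorem 5.1.* When $\tilde X_{s-1}$ is safe, let $\mathcal G_s$ be the event $\mathcal G$ for step $s$. Let $E_s$ be the event that $\tilde X_0,\dots,\tilde X_{s-1}$ are safe at their respective times and $\mathcal G_1,\dots,\mathcal G_s$ hold. The event $E_0$ always holds.

Fix $(t,v)\in\mathcal P$ and $\alpha\in\{\pm1,\pm\mathrm i\}$. For $0\le s\le t$, define
$$f_s(X)=\alpha\langle v,\Phi_{s,t}(X)-X_t\rangle,\qquad\Psi_s=\mathbf 1_{E_s}\,e^{\lambda\operatorname{Re}f_s(\tilde X_s)}\bigl(2-\|\nabla f_s(\tilde X_s)\|^2\bigr).$$
For $s\ge1$, on $E_s$, the state $\tilde X_s$ is within $8r<1/60$ of the safe state $\phi_s(\tilde X_{s-1})$. By Lemma 5.7, $\Psi_s$ is well defined and its last factor lies in $[1,2]$. The same holds at $s=0$, where $f_0(X_0)=0$ gives $\Psi_0\le2$.

We claim that $\Psi_s$ is a supermartingale. Condition on the first $s-1$ steps. We may assume that $E_{s-1}$ holds and $\tilde X_{s-1}$ is safe, since otherwise $\Psi_s=0$. By Lemma 5.7, we may apply Lemma 5.6 to $X=\tilde X_{s-1}$ and $f=f_s\circ M_s$. By the chain rule and the symmetry of $J$,
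$$f_{s-1}(\tilde X_{s-1})=F(b_0),\qquad\nabla f_{s-1}(\tilde X_{s-1})=Jg.$$
On $\mathcal G_s$ we have $f_s(\tilde X_s)=F(b_1)$. We also have $\|\nabla f_s(\tilde X_s)\|\ge\|Y(b_1)\|$, because $M_s$ is nonexpansive. So Lemma 5.6 bounds the conditional mean of $\Psi_s$ by $\Psi_{s-1}$, as claimed.

The maximal inequality for nonnegative supermartingales now gives
$$\Pr\bigl[\max_s\Psi_s\ge e^L\bigr]\le2e^{-L}.$$

Suppose some state is unsafe, and let $\tilde X_s$ be the first one. Either one of $\mathcal G_1,\dots,\mathcal G_s$ fails, or $E_s$ holds. In the second case some probe has $|f_s(\tilde X_s)|>\epsilon$. For a suitable $\alpha$, we then have $\operatorname{Re}f_s(\tilde X_s)>\epsilon/2$ and $\Psi_s\ge e^{\lambda\epsilon/2}=e^L$.

By Lemma 5.3 and $|\mathcal P|\ge T$, the two cases have total probability at most
$$4Te^{-L}+8|\mathcal P|e^{-L}\le\delta.$$
If every state is safe, the conditions with $t=s$ are the conclusion of the theorem. ∎

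## 6 A Lower Bound for Real Sampling

**Definition 6.1.** A *real unbiased rule of size $m$* keeps real points $\tilde x_i$ and performs (1) with $p$ replaced by a random real vector $\hat p$ with $\|\hat p\|_1\le10$. Given the past, the mean of $\hat p$ must be the softmax of the current logits $\langle\tilde x_i,q\rangle$, and its expected number of nonzero entries must be at most $m$.

The constant 10 is arbitrary. The rule may know the whole schedule and use unlimited computation. For example, it may treat the most likely classes exactly and sample the rest.

**Theorem 6.2.** There is an absolute constant $c_0>0$ such that, for every $n\ge2$, some run with $n+1$ classes, $d=3$, $\eta=1$ and $T=n^2$ steps has the following property. Under any real unbiased rule of size $m\le c_0n$, with probability at least $0.9$, some point is at some time more than 1 away from its exact position.

On the same run, Theorem 5.1 with all coordinates added as probes keeps every point within $0.01$, with probability $0.99$ and $m=O(\log^3n)$.

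### 6.1 The Instance

The classes are $0,1,\dots,n$, and every label is 0. Let $\varsigma(y)=1/(1+e^{-y})$, and set
$$\gamma=1+1/n,\qquad c=\gamma(1-\varsigma(2)),\qquad\alpha=\frac1{\gamma\,\varsigma'(2)}\in[6,10].$$
Start from $u_0=(0,20,0)$. Let $q_t$ be a unit vector with first coordinate $1/n$ and $\langle u_{t-1},q_t\rangle=\alpha-1$, and put $u_t=u_{t-1}+q_t$.

To see that $q_t$ exists, note that the first coordinates contribute $(t-1)/n^2\in[0,1]$ to the inner product. The projections onto the other two coordinates must therefore have a prescribed inner product in $[4,9]$. The projection of $q_t$ has length at least $1/2$. The projection of $u_{t-1}$ has length at least 20, since these positive inner products only increase it. So a suitable angle exists. Moreover,
$$\langle u_t,q_t\rangle=\alpha,\qquad\|u_T\|^2=400+(2\alpha-1)T=O(n^2).$$

Initialize $x_1=\dots=x_n=0$ and $x_0=cu_0+\beta e_1$, where $\beta/n=\ln n+2-c(\alpha-1)$. In the exact run, $x_1,\dots,x_n$ remain equal, and $x_0-x_1=cu_t+\beta e_1$ after $t$ steps. Indeed, if this holds after $t-1$ steps, the logit gap at step $t$ is $\ln n+2$. Then $p_0=\varsigma(2)$, and the step adds $cq_t$ to $x_0-x_1$.

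### 6.2 Growth of the Error

Let $\Delta_{t,i}$ be the error of point $i$ after $t$ steps, and let $\bar\Delta_t$ be its average over $i\in[n]$. Then $\Delta_{t,i}=\Delta_{t-1,i}-(\hat p_i-p_i)q_t$. Define
$$\Pi_t=64\,\langle u_t,\Delta_{t,0}-\bar\Delta_t\rangle+\sum_{i=1}^n\|\Delta_{t,i}-\bar\Delta_t\|^2.$$

**Lemma 6.3.** Suppose all errors at time $t-1$ have norm at most 1. Then $|\Pi_t-\Pi_{t-1}|=O(1)$, and the conditional mean of $\Pi_t-\Pi_{t-1}$ is at least $\frac1{3600m}-\frac{100}n$.

*Proof.* All sums are over $i\in[n]$. Put
$$\theta=\langle\Delta_{t-1,0}-\bar\Delta_{t-1},q_t\rangle,\qquad v_i=\langle\Delta_{t-1,i}-\bar\Delta_{t-1},q_t\rangle,\qquad\ell=\ln\Bigl(\frac1n\sum e^{v_i}\Bigr).$$
Then $\sum v_i=0$, $|v_i|\le2$ and $\|v\|^2\le n$. Since $e^y\ge(1+y/2)^2$ for $y\ge-2$,
$$\ell\ge\ln\bigl(1+\|v\|^2/(4n)\bigr)\ge\|v\|^2/(8n).$$
The current softmax $\tilde p$ has $\tilde p_0=\varsigma(2+\theta-\ell)$. Every logit error is at most 1, so $|\theta-\ell|\le2$.

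The inner product in $\Pi$ changes by
$$\theta-\alpha\Bigl(\hat p_0-p_0-\frac1n\sum(\hat p_i-p_i)\Bigr),$$
whose mean is $\theta-\alpha\gamma(\tilde p_0-p_0)$. Concavity of $\varsigma$ on $[0,\infty)$ gives $\tilde p_0-p_0\le\varsigma'(2)(\theta-\ell)$. So this mean is at least $\ell\ge\|v\|^2/(8n)$.

The sum of squares in $\Pi$ changes by
$$-2\sum v_i\hat p_i+\sum\hat p_i^2-\frac1n\Bigl(\sum\hat p_i\Bigr)^2.$$
For the first term, $\sum e^{v_i}\ge n$ and $0\le y(e^y-1)\le4y^2$ on $[-2,2]$ give
$$\mathbb E\sum v_i\hat p_i=(1-\tilde p_0)\frac{\sum v_i(e^{v_i}-1)}{\sum e^{v_i}}\le\frac{4\|v\|^2}n.$$
For the second, Cauchy–Schwarz gives
$$m\,\mathbb E\sum\hat p_i^2\ge(1-\tilde p_0)^2\ge(1-\varsigma(4))^2\ge1/3600.$$
The third term is at least $-100/n$.

In the mean change of $\Pi$, the two multiples of $\|v\|^2/n$ cancel, which leaves the stated bound. Every term in the two changes is $O(1)$ because $\|\hat p\|_1\le10$. ∎

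*Proof of Theorem 6.2.* Stop $\Pi_t$ when some error first exceeds 1. Its martingale part has bounded increments, so its variance at time $T$ is $O(n^2)$. With probability at least $0.9$, it is therefore at least $-C_1n$, for an absolute constant $C_1$. Suppose that on this event no error ever exceeds 1. By Lemma 6.3,
$$\frac{n^2}{3600m}-100n-C_1n\le\Pi_T\le128\|u_T\|+n=O(n).$$
This is impossible if $m\le c_0n$ and $c_0$ is small enough. ∎

## 7 Dynamic Multi-Resolution Sampling

Algorithm 1 needs exact samples from the softmax of a changing set of real points. In this section $\|x_i\|\le B$ and $\|q\|\le1$. We write
$$w_i=e^{\langle x_i,q\rangle-B},\qquad S=\sum_iw_i,\qquad\mu=S/n.$$
For a threshold $\tau\in(0,1)$, let $\Lambda=\ln(1/\tau)$ and
$$K=\max_{0\le a\le\ln n}e^{a(1-a/\Lambda)}=\begin{cases}\tau^{-1/4},&\tau\ge n^{-2},\\ n^{1-(\ln n)/\Lambda},&\tau\le n^{-2}.\end{cases}$$
In both cases $K\le\tau^{-1/4}$. Decreasing $\tau$ by a constant factor changes $K$ by a constant factor, so we may assume that $\Lambda$ is large.

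**Theorem 7.1 (Dynamic sampler).** There is a data structure, with hash functions drawn independently of the data, that supports the following operations.

- Initialize takes time $\widetilde O(ndK)$.
- Update takes time $\widetilde O(dK)$.
- Sample$(q)$. Any fixed pair $(X,q)$ with $\mu\ge\tau$ is *covered* with probability at least $1-\delta$ over the hash functions. For every choice of hash functions that covers it, Sample returns an index distributed as $(w_i/S)_i$ and an independent exponential time of rate $S$. The expected running time, counted as zero when the pair is not covered, is $\widetilde O(dK)$.

*Proof.* Lemma 7.2 gives the output law and Lemma 7.3 gives the time bounds. ∎

**Lifting.** As in [NS15], map
$$x\mapsto\sqrt{B/2}\,\bigl(x/B,\sqrt{1-\|x\|^2/B^2},0\bigr),\qquad q\mapsto\sqrt{B/2}\,\bigl(q,0,\sqrt{1-\|q\|^2}\bigr).$$
The squared distance between the images of $x_i$ and $q$ is $s_i=\ln(1/w_i)$.

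**Resolutions.** Let $G=\lceil\Lambda^{1/7}\rceil$ and $\Delta=\Lambda/G$. For $g\in[G]$, let $r_g=g\Delta$ and $c_g=e^{\Delta-r_g}$. Point $i$ has *level* $g<G$ if $r_g-\Delta\le s_i<r_g$, and level $G$ otherwise. A point of level $g$ has $w_i\le c_g$.

Resolution $G$ is one table with a single bucket holding all points. For $g<G$, put
$$a_g=\min\{\Lambda-r_g,\ln n\},\qquad\kappa_g=\frac{a_g}{a_g+r_g}.$$
Since $a_g+r_g\le\Lambda$,
$$\kappa_gr_g=(1-\kappa_g)a_g\le\ln K.\tag{8}$$

Apply Fact 4.3 with $\varrho^2=r_g$ and $t=\lceil\Lambda^{2/3}\rceil$, and concatenate $k=\lceil\kappa_gr_g/\ln(1/p_1)\rceil$ functions. Resolution $g$ consists of
$$R_g=\lceil p_1^{-k}\ln(n/\delta)\rceil=\widetilde O(e^{\kappa_gr_g})\le\widetilde O(K)$$
independent tables of this kind.

If $s_i\ge r_g$, use $c^2=\min\{s_i,\Lambda\}/r_g\le G$ in Fact 4.3. We have $1/(c^{-2}+\gamma)\ge c^2(1-\gamma G)$ and $\gamma G=o(1)$. So in each table,
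$$\Pr[x_i\text{ collides with }q]\le\tau^{-o(1)}\max\{w_i,\tau\}^{\kappa_g}.\tag{9}$$

> **Algorithm 2.** Multi-resolution sampler
>
> SubQuery$(q,\theta)$. For every resolution $g$ and each of its tables:
> 1. Mark each entry of the bucket of $q$ independently with probability $1-e^{-\theta c_g}$.
> 2. Discard marked points whose level is not $g$.
> 3. For each remaining point, scan the earlier tables of this resolution backwards. Stop and discard the point if it collides with $q$ in one of them.
> 4. Report each remaining point $i$ with probability $(1-e^{-\theta w_i})/(1-e^{-\theta c_g})$.
>
> Sample$(q)$.
> 1. Call SubQuery$(q,2^k/n)$ for $k=0,1,2,\dots$ until some point is reported.
> 2. For each reported $i$, draw an exponential variable of rate $w_i$ conditioned to be at most $2^k/n$.
> 3. Return the index of the smallest variable, and its value plus $(2^k-1)/n$.

Step 3 of SubQuery is the rule of [KL83] for counting each element of a union once.

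### 7.1 Correctness of Sample

Call $(X,q)$ *covered* if every point collides with $q$ in some table of its own level.

**Lemma 7.2.** A fixed pair is covered with probability at least $1-\delta$. For a covered pair, the output has the law stated in Theorem 7.1.

*Proof.* A point of level $g<G$ misses all $R_g$ tables with probability at most $\delta/n$, and a point of level $G$ never misses. This proves the first claim.

For a covered pair, each point can be reported from exactly one table. So SubQuery reports the points independently, with probabilities $1-e^{-\theta w_i}$. By memorylessness, Sample simulates independent exponential clocks of rates $w_i$ over consecutive time windows. It returns the index and time of the first clock to ring. ∎

### 7.2 Running Time

**Lemma 7.3.** The time bounds of Theorem 7.1 hold.

*Proof.* Store buckets as arrays, and store with each point its bucket and position in every table. There are $\widetilde O(K)$ tables and a hash evaluation costs $\widetilde O(d)$. This gives the bounds for Initialize and Update.

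In SubQuery, marked entries are enumerated by geometric skips and cost $O(d)$ each, apart from the scans. At resolution $G$, their expected number is at most $\theta c_Gn\le e^\Delta\theta S$. Note that $e^\Delta=\tau^{-o(1)}$. Now fix $g<G$ and write $\kappa=\kappa_g$.

A point with $s_i<r_g$ has $c_g\le e^\Delta w_i$. Such points therefore give at most $R_ge^\Delta\theta S$ marked entries in expectation. The backward scans from all the collisions of one point have total length at most $R_g$, and each is run with probability at most $\theta c_g$. So the same bound covers the scans.

For points with $s_i\ge r_g$, concavity gives $\sum_i\max\{w_i,\tau\}^\kappa\le n(2\mu)^\kappa$. Put $y=e^{-r_g}/\mu$, so that $y\le e^{\Lambda-r_g}$. The marking probability is at most
$$\min\{1,\theta c_g\}\le e^\Delta(1+\theta S)\min\{1,y/n\}.$$
By (9), the expected number of marked entries is at most $\widetilde O(1)(1+\theta S)$ times
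$$e^{\kappa r_g}\,n\mu^\kappa\min\{1,y/n\}=y^{-\kappa}\min\{n,y\}\le\min\{n,y\}^{1-\kappa}\le e^{(1-\kappa)a_g}\le K,$$
where the last step is (8).

So SubQuery costs $\widetilde O(dK)(1+\theta S)$ in expectation. For any covering hash functions, Sample reaches window $k$ with probability $e^{-(2^k-1)\mu}$. Finally,
$$\sum_{k\ge0}(1+2^k\mu)\,e^{-(2^k-1)\mu}=O(1+\Lambda).\qquad∎$$

## 8 Phase-Hash: PSE under Softmax Training

**Theorem 8.1.** Let $\epsilon\in(0,0.1)$ and $\delta\in(0,1/2)$. In the setting of Definition 1.1, suppose that the exact points always have norm at most $B$. Suppose also that $\mathrm{PSE}_X(q)\ge\tau e^B$ whenever $q$ is passed to Step or Query.

Then there is an event of probability at least $1-\delta$ on which all queries are answered correctly, and Phase-Hash holds at all times a real vector within distance $\epsilon$ of each exact point. Conditioned on this event, the expected running times are as follows.

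- Initialize: $\widetilde O(ndK)$.
- Step: $\widetilde O(d^2\epsilon^{-2}K)$.
- Update: $\widetilde O(dK)$.
- Query: $\widetilde O(d\epsilon^{-2}K)$.

*Proof.* This follows from Lemmas 8.2 and 8.3. ∎

The choice $\tau=e^{-2B}$ is always valid. It gives $K=n^{o(1)}$ for $B=o(\log n)$, and $K=n^{1-1/(2C)}$ for $B=C\ln n$ with $C\ge1$. Under SETH, the exponent in bounds of this form must tend to 1 as $C$ grows, even without steps. Otherwise, initialization and $n$ queries would approximate $\sum_{x,q}e^{B\langle x,q\rangle}$ over two sets of $n$ unit vectors in dimension $O(\log n)$ in truly subquadratic time, contradicting [CS19, Theorem 1.2].

> **Algorithm 3.** Phase-Hash
>
> *Members.* Complex points $\tilde x_1,\dots,\tilde x_n$, and the sampler of Theorem 7.1 on their real parts. The sampler has norm bound $B+1$, threshold $\tau/e^2$ and failure probability $\delta/(3T)$.
>
> Initialize and Update copy the given points and pass them to the sampler.
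>
> Step$(q,y,\eta)$.
> 1. Run Algorithm 1 with $m=\Theta(d\epsilon^{-2}\log^3(ndT/\delta))$. Draw the indices with Sample$(q)$, and compute $z_j=\langle\tilde x_j,q\rangle$ only for those indices.
> 2. Set $\tilde x_j\leftarrow\tilde x_j-\eta(\hat p_j-\mathbf 1_{j=y})q$ for each $j\in\{y\}\cup\operatorname{supp}\hat p$.
> 3. Update these points in the sampler.
>
> Query$(q)$.
> 1. Call Sample$(q)$ a total of $k=\Theta(\epsilon^{-2}\log(T/\delta))$ times, obtaining times $t_1,\dots,t_k$.
> 2. Return $e^{B+1}k\big/\bigl(n\sum_jt_j\bigr)$.

### 8.1 Correctness of Step and Query

**Lemma 8.2.** The accuracy claims of Theorem 8.1 hold with probability at least $1-\delta$.

*Proof.* First consider an *ideal* execution against the same adversary, in which Sample always has the law of Theorem 7.1 and uses no hash functions. Its points follow the sampled run of Section 5, whatever queries are asked.

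Apply Theorem 5.1 with accuracy $\epsilon/(6\sqrt d)$, adding every coordinate at every time as a probe. With probability at least $1-\delta/3$, we have $\|\tilde x_i-x_i\|\le\epsilon/6$ for all $i$ at all times. Stop the execution if this fails. Until then, the real parts satisfy the norm bound and threshold of the sampler, and their PSE is within a factor $e^{\epsilon/6}$ of $\mathrm{PSE}_X(q)$ for every $q$.

Each query averages $k$ fresh exponential variables of rate $S$. By the Chernoff bound, $k/\sum_jt_j\in(1\pm\epsilon/2)S$ except with probability $\delta/(3T)$. So the ideal execution is correct with probability at least $1-2\delta/3$.

Now fix any hash functions. By Theorem 7.1, the real and ideal executions can be coupled to agree until the first operation whose pair is not covered. The ideal execution has the same law for every choice of hash functions, so it is independent of them. Each of its at most $T$ pairs is therefore uncovered with probability at most $\delta/(3T)$. A union bound completes the proof. ∎

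### 8.2 Running Time

**Lemma 8.3.** The time bounds of Theorem 8.1 hold.

*Proof.* Use the event that the ideal execution is correct and all its pairs are covered. On this event, each call to Sample is a covered call on a pair of the ideal execution. That pair is independent of the hash functions, so by Theorem 7.1 the call contributes $\widetilde O(dK)$ to the expected time. Conditioning on the event increases expectations by a factor of at most 2.

A step makes $m$ calls to Sample and at most $m+1$ sampler updates, in expectation. A query makes $k$ calls. The other two bounds are those of the sampler. ∎

## 9 Conclusion

A softmax gradient step moves every weight vector, but the resulting run can be followed by moving polylogarithmically many vectors per step. The complex coefficients remove the drift that defeats real unbiased sampling, and the contraction of the exact step absorbs the remaining variance. This extends dynamic PSE to the update that softmax training performs.

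Our analysis needs the training inputs to be independent of the data structure's outputs. It therefore does not cover joint training of the layers that produce $q$, and it is open whether polylogarithmically many moves suffice for adaptively chosen steps. It is also open whether one factor of $d$ can be removed from the time of Step. Theorem 5.1 is dimension-free, but our hashing uses accurate positions for the points.
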